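\documentclass[pre,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1\vert #2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{In a noisy market of small players every quantum Nash equilibrium can be approximated without entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shared entanglement is known to improve the equilibrium payoffs of some
competitive games, including a four-player variant of the minority model of a
market. We ask whether the improvement survives when every trader is small. We
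consider games in which the players affect one another only through the sum of
their orders, published after each round with Gaussian noise. Let $\eps$ be the
sum of the squared sizes of the players, over all rounds, divided by the noise
variance. We prove that every finite-dimensional state has a fully separable
counterpart that, in every such game and for all strategies, reproduces the
prices to within $100\eps$ in total variation and the expectation of every
payoff in $[0,1]$ to within $10\sqrt\eps$. Each quantum Nash equilibrium thus
becomes an approximate equilibrium with a local hidden variable model, the
variable being kept from the players. The bounds do not depend on the dimension,
the number of questions, or the correlations between questions. Both rates are
optimal, and a minority game retains a quantum advantage at every fixed
$\eps>0$. The conclusion fails for no-signalling resources, and even for
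almost-quantum ones.
\end{abstract}

\maketitle

\section{Introduction}

Game theory was extended to quantum strategies in 1999~\cite{Eisert,Meyer}. An
early objection was that the resulting equilibria could be obtained classically,
or solved a different game~\cite{vanEnk}. Hill, Flitney and Menicucci~\cite{HFM}
answered it with a four-player game based on the minority model of a financial
market~\cite{Challet}. Their players receive classical questions and give
classical answers, yet entanglement supports a Nash equilibrium that pays more
than any local hidden variable model allows. Other games of incomplete
information show such an advantage~\cite{LaMura,Brunner,Pappa,Auletta}, and
entanglement has been proposed as a means of coordinating trades~\cite{Ding}.

Reference~\cite{HFM} ends by asking what a competitive game must possess for
entanglement to help. It suggests uncertainty about whether to cooperate or
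compete. We take up this question for the setting that the minority game was
invented to describe, a market with many participants. Could traders who share a
sufficiently elaborate state produce prices and profits that no classical market
can produce?

It is natural to expect that large numbers wash entanglement out, but the
standard arguments need assumptions that a market does not satisfy. Macroscopic
locality~\cite{NW} assumes independent, identically prepared pairs. Without that
assumption Gallego and Daki\'c~\cite{GD} found a Bell violation for sums of $N$
outcomes read at resolution $\sqrt N$, and asked whether a coarser resolution
restores locality. Local models built from monogamy~\cite{TDS,Ramanathan} need
at least as many particles as there are questions. The approximation of
macroscopic observables by commuting ones in Ref.~\cite{Ogata} fixes the local
dimension. The de~Finetti bounds on measurement statistics in
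Refs.~\cite{BH,JWX} either grow with the dimension or require independent
questions. Traders, however, can have far more possible pieces of information
than there are traders, and their information is correlated. They also watch
past prices, and an equilibrium must withstand every measurement that any of
them might make instead.

In this paper we remove all of these assumptions. Every finite-dimensional state
has a single separable substitute that works for all strategies, in every market
of small players who interact through a sum observed with Gaussian noise. For
$n$ equal traders and one round, ``small'' means that the noise is much larger
than $\sqrt n$ orders. We then construct a minority game showing that this
threshold is the right one. Finally, we show that the result is special to
quantum mechanics. The almost-quantum correlations of Ref.~\cite{NGHA} obey
macroscopic locality, but they keep a constant advantage in arbitrarily large
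markets.

The closest earlier method is the argmax rounding of Jeronimo, Wu and
Xu~\cite{JWX}. They compare a symmetric eigenvector with its nearest tensor
power, and use the first two derivatives of the overlap to prove de~Finetti
theorems for a few sites. We borrow the comparison with a nearest product
vector. To treat all players at once, without symmetry and with feedback from
prices, we use the global maximality of the overlap together with a Gaussian
change of measure.

\section{Definition of the game}\label{sec:def}

A \emph{market} has $n$ players, $k$ assets and $T$ rounds. A referee draws a
state of the world $\theta$ from any distribution on a finite set, and gives
player $j$ a question $q_j(\theta)$. In round $t$ player $j$ chooses an action
$a_{jt}$ from a finite set. This places an order $s_{jt}\in\R^k$, which may
depend on $\theta$ and on her actions up to that round. We write $a_j$ for her
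sequence of actions and $s_j\in\R^{kT}$ for her sequence of orders. Her
\emph{size} is a number $w_j$ such that
\begin{equation}
|s_j|^2=\sum_t|s_{jt}|^2\le w_j^2
\end{equation}
for all $\theta$ and $a_j$, where $|\cdot|$ is the Euclidean norm.

After each round the referee publishes the \emph{price}
\begin{equation}
p_t=S_t+\eta Z_t,\qquad S_t=\sum_j s_{jt},
\end{equation}
where the $Z_t$ are independent standard Gaussian vectors. This is the total
order flow in the presence of noise traders, as in Kyle's model~\cite{Kyle}.
There is no other communication. Player $i$ finally receives
$f_i(\theta,a_i,p)$, a measurable function of the state of the world, her own
actions and the price history $p=(p_1,\dots,p_T)$. The players' interests may be
aligned or opposed. We put
\begin{equation}
W=\sum_j w_j^2>0,\qquad \eps=W/\eta^2 .
\end{equation}
If the sizes are market shares, $W$ is the Herfindahl index of concentration.

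Before the questions are drawn, the players share a state $\rho$ on a product
$\mathcal H_1\otimes\dots\otimes\mathcal H_n$ of finite-dimensional spaces. In
each round a player may apply any quantum instrument to her system and private
ancillas, chosen according to her question, her earlier results and the earlier
prices. A strategy profile is a \emph{$\delta$-equilibrium for $\rho$} if no
player can raise her expected payoff by more than $\delta$ by changing her
instruments. A Nash equilibrium has $\delta=0$.

Fix $\theta$ and a price history $p$. Composing the instruments of player $j$
gives a positive-operator-valued measure (POVM) $\{E_j^p(a_j)\}$ on
$\mathcal H_j$, which we assume to be measurable in $p$. It is \emph{causal}:
its marginal for the actions in rounds $1,\dots,t$ depends only on
$p_1,\dots,p_{t-1}$. This is the only property of strategies that we use. For
$\eta>0$, the joint density of actions and prices is
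\begin{equation}\label{eq:law}
\Tr[\rho E^p(a)]\,\gamma(p-S),\qquad E^p(a)=\bigotimes_jE_j^p(a_j),
\end{equation}
where $\gamma$ is the centred Gaussian density on $\R^{kT}$ with covariance
$\eta^2I$.

\section{Analysis of the game}

Consider one round with $n$ orders of size one, and suppose that
$\sqrt n\ll\eta\ll n$. No individual has much effect on the price. Conditions of
this kind are familiar from the classical theory of negligible
players~\cite{FLP}. A group, on the other hand, can move the price by many
standard deviations. Several groups might therefore act as the parties of a Bell
test, with the price recording their answers, and later rounds let them respond
to one another. Our main result says that entanglement adds almost nothing to
such schemes.

\begin{theorem}\label{thm:main}
For every finite-dimensional $n$-party state $\rho$ there is a fully separable
state $\sigma$ on the same systems, depending only on $\rho$, such that the
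following hold in every market, for every $\theta$ and every strategy profile.
\begin{enumerate}
\item \textbf{Prices.} If $\eta>0$, the distributions of $p$ under $\rho$ and
$\sigma$ differ by at most $100\eps$ in total variation.
\item \textbf{Prices and one player.} If $\eta>0$, then for every $i$ the
distributions of $(a_i,p)$ differ by at most $10\sqrt\eps$ in total variation.
\item \textbf{One round without noise.} If $T=1$ and $\eta=0$, and $f(a_i,p)$ is
$L$-Lipschitz in $p$ for each $a_i$, then the expectations of $f$ differ by at
most $45L\sqrt{kW}$.
\end{enumerate}
\end{theorem}

Total variation here is half the $L^1$ distance. The numbers of players, assets
and rounds enter points (1) and (2) only through $\eps$. Point (2) cannot be
extended to the actions of two players, who might violate a Bell inequality
between themselves. The next two sections prove the theorem.

\section{Weak-value formalism}

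Call $(u,\psi)$ a \emph{peaked pair} if $u=u_1\otimes\dots\otimes u_n$ is a
product of unit vectors, $\ip{u}{\psi}=1$, and
\begin{equation}\label{eq:peak}
|\ip{v_1\otimes\dots\otimes v_n}{\psi}|\le\prod_j\|v_j\|
\end{equation}
for all $v_j\in\mathcal H_j$. Thus $u$ is a product state nearest to the
unnormalized vector $\psi$, and $\bra uO\ket\psi$ is the weak value~\cite{AAV}
of an operator $O$. Note that $(u,u)$ is also a peaked pair.

\begin{lemma}\label{lem:dec}
Every state can be written as
\begin{equation}\label{eq:dec}
\rho=\sum_\lambda\mu_\lambda\,
\frac{\ket{\psi_\lambda}\bra{u_\lambda}+\ket{u_\lambda}\bra{\psi_\lambda}}2 ,
\end{equation}
where $\mu$ is a probability distribution on finitely many peaked pairs.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:peak}, the coefficients of $\psi$ in an orthonormal product
basis have modulus at most one. The set of peaked pairs is therefore compact,
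and so is the convex hull of the corresponding operators in Eq.~\eqref{eq:dec}.
If $\rho$ lay outside this hull, some Hermitian $O$ would satisfy
$\Tr\rho O>\re\bra uO\ket\psi$ for all peaked pairs. Let $\psi$ be an
eigenvector for the largest eigenvalue $o$ of $O$. Choose a unit product vector
$u$ maximizing $|\ip u\psi|$, and rescale $\psi$ so that $\ip u\psi=1$. This
pair is peaked, and $\bra uO\ket\psi=o\ge\Tr\rho O$, a contradiction.
\end{proof}

This is a dual form of the opening step of Ref.~\cite{JWX}. It also reflects the
fact that eigenvalues lie in the numerical range defined by any
norm~\cite{Lumer}. The separable state of Theorem~\ref{thm:main} is
\begin{equation}\label{eq:sigma}
\sigma=\sum_\lambda\mu_\lambda\ket{u_\lambda}\bra{u_\lambda}.
\end{equation}
For Hermitian $O$, the difference $\Tr(\rho-\sigma)O$ is the $\mu$-average of
$\re\bra uO\ket\psi-\bra uO\ket u$. It is therefore enough to compare
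$(u,\psi)$ with $(u,u)$ for one peaked pair at a time.

We need two facts about such a pair. First, contracting $\psi$ with all the
$u_j$ except $u_i$ leaves a vector of norm at most one whose inner product with
$u_i$ is one. That vector must be $u_i$, so
\begin{equation}\label{eq:one}
\bra uO_i\ket\psi=\bra{u_i}O_i\ket{u_i}
\end{equation}
for any operator $O_i$ on $\mathcal H_i$. Second, for any POVMs $E_j$ and
complex functions $g_j$,
\begin{multline}\label{eq:schwarz}
\Bigl|\sum_a\bra u\bigotimes_jE_j(a_j)\ket\psi\prod_jg_j(a_j)\Bigr|^2\\
\le\prod_j\sum_{a_j}\bra{u_j}E_j(a_j)\ket{u_j}\,|g_j(a_j)|^2 .
\end{multline}
To see this, put $K_j=\sum g_j(a_j)E_j(a_j)$. Expanding the positive operator
$\sum(g_j(a_j)-K_j)E_j(a_j)(g_j(a_j)-K_j)^\dagger$ gives
$K_jK_j^\dagger\le\sum|g_j(a_j)|^2E_j(a_j)$. Now apply Eq.~\eqref{eq:peak} with
$v_j=K_j^\dagger u_j$.

\section{Bounds that hold for every strategy}

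Fix a market with $\eta>0$, a value of $\theta$, a strategy profile, a player
$i$ and a peaked pair. Choose units in which $\eta=1$, so that
$\sum_jw_j^2=\eps$. Points (1) and (2) are trivial for $\eps>1/100$, so we assume
$\eps\le1/100$.

Suppose that $c=(c_1,\dots,c_T)$, where $c_t\in\R^k$ depends only on actions up
to round $t$ and prices before round $t$. Then
\begin{equation}\label{eq:norm}
\sum_a\int dp\;E^p(a)\,\gamma(p-c)=I .
\end{equation}
Indeed, $p_T$ occurs only in its own Gaussian factor and can be integrated out.
We can then sum over the actions of round $T$. By causality, what remains is the
same expression for $T-1$ rounds.

Define the following quantities, which involve $u$ but not $\psi$:
\begin{align*}
P_j^p(a_j)&=\bra{u_j}E_j^p(a_j)\ket{u_j},&
m_j&=\sum_{a_j}P_j^p(a_j)s_j(a_j),\\
d_j&=s_j-m_j,& m&=\sum_jm_j,\\
D&=S-m=\sum_jd_j,& y&=p-m .
\end{align*}
The round-$t$ component of $m$ depends only on earlier prices. Hence
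Eq.~\eqref{eq:norm} with $c=m$ gives $\int dp\,\gamma(y)=1$, and
$\gamma(y)\prod_jP_j^p(a_j)$ is a probability density for $(a,p)$. Write $\E_0$
for its expectation, and let
\begin{equation}
\Lambda=\E_0\,e^{2y\cdot D}.
\end{equation}

\begin{lemma}\label{lem:Lambda}
For $\eps\le1/100$ we have $\Lambda\le1+30\eps$.
\end{lemma}

\begin{proof}
Since $\gamma(y)e^{4y\cdot D-8|D|^2}=\gamma(p-m-4D)$, Eq.~\eqref{eq:norm} with
$c=m+4D$ gives $\E_0e^{4y\cdot D-8|D|^2}=1$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Lambda=\E_0\bigl[e^{2y\cdot D-4|D|^2}e^{4|D|^2}\bigr]
\le\bigl(\E_0e^{8|D|^2}\bigr)^{1/2}.
\end{equation}
Condition on $p$. The $d_j$ are then independent with mean zero. Let $s_j'$ be
independent copies of the $s_j$, put $b_j=s_j-s_j'$, and let $r_j$ be
independent uniform signs. By Jensen's inequality and symmetry, replacing $D$
with $\sum_jr_jb_j$ can only increase the expectation of $e^{8|D|^2}$. For fixed
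$b_j$ and a standard Gaussian vector $\xi$,
\begin{align*}
\E_r\,e^{8|\sum_jr_jb_j|^2}
&=\E_\xi\prod_j\cosh(4\,\xi\cdot b_j)\\
&\le\E_\xi\,e^{8\sum_j(\xi\cdot b_j)^2}\\
&=\det\Bigl(I-16\sum_jb_jb_j^{\mathsf T}\Bigr)^{-1/2}\\
&\le(1-64\eps)^{-1/2}.
\end{align*}
The last step uses $|b_j|\le2w_j$, and $\det(I-M)\ge1-\Tr M$ for $M\ge0$ with
$\Tr M<1$. Thus $\Lambda\le(1-64\eps)^{-1/4}$. This function is convex, equals
$1$ at $\eps=0$, and is less than $1.3$ at $\eps=1/100$.
\end{proof}

The weak-value counterpart of the density of $(a_i,p)$ is
\begin{equation}
h_\psi(a_i,p)=\sum_{a_{-i}}\bra uE^p(a)\ket\psi\,\gamma(p-S),
\end{equation}
where $a_{-i}$ denotes the other players' actions. It is complex, and its total
integral is $1$ by Eq.~\eqref{eq:norm} with $c=S$. We compare it with
\begin{equation}
Q(a_i,p)=\gamma(y)\sum_{a_{-i}}\prod_jP_j^p(a_j)\,e^{2y\cdot d_j},
\end{equation}
which is nonnegative, has total integral $\Lambda$, and does not involve $\psi$.
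Where $Q$ vanishes we have $E_i^p(a_i)u_i=0$ and so $h_\psi=0$. Such terms are
omitted below.

\begin{lemma}\label{lem:point}
For every price history $p$,
\begin{equation}\label{eq:point}
\sum_{a_i}\frac{|h_\psi(a_i,p)|^2}{Q(a_i,p)}\le\gamma(y).
\end{equation}
\end{lemma}

\begin{proof}
With $\xi$ a standard Gaussian vector in $\R^{kT}$,
\begin{align*}
\gamma(p-S)&=\gamma(y)\,e^{y\cdot D-|D|^2/2}\\
&=\gamma(y)\,\E_\xi\prod_je^{(y+\mathrm i\xi)\cdot d_j}.
\end{align*}
At fixed $p$ and $\xi$, the $j$th factor depends only on $a_j$, and its modulus
does not depend on $\xi$. Let $g$ be any function of $a_i$. Apply
Eq.~\eqref{eq:schwarz} to these factors, with the $i$th multiplied by $g$, and
average over $\xi$. This gives
\[
\Bigl|\sum_{a_i}g\,h_\psi\Bigr|^2\le\gamma(y)\sum_{a_i}|g|^2Q .
\]
Taking $g=\overline{h_\psi}/Q$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
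We begin with point (2). The function $\bar Q=Q/\Lambda$ is a probability
density. Using Cauchy--Schwarz and then integrating Eq.~\eqref{eq:point},
\begin{align*}
\|h_\psi-\bar Q\|_1^2&\le\sum_{a_i}\int dp\,\frac{|h_\psi-\bar Q|^2}{\bar Q}\\
&=\Lambda\sum_{a_i}\int dp\,\frac{|h_\psi|^2}{Q}-1\le\Lambda-1 .
\end{align*}
The same holds for $h_u$, with the same $\bar Q$, because $(u,u)$ is peaked.
Hence $\frac12\|\re h_\psi-h_u\|_1\le\sqrt{30\eps}\le10\sqrt\eps$. Averaging over
$\lambda$ proves point (2).

For point (1), Eq.~\eqref{eq:point} and Cauchy--Schwarz give
\begin{equation}\label{eq:B}
\sum_{a_i}|h_\psi(a_i,p)|\le B(p):=\Bigl(\gamma(y)\sum_{a_i}Q(a_i,p)\Bigr)^{1/2},
\end{equation}
and $\int B\le\sqrt\Lambda$. The real functions $H_\psi=\re\sum_{a_i}h_\psi$ and
$H_u=\sum_{a_i}h_u$ both lie below $B$ and both integrate to $1$. Therefore
\begin{align*}
\tfrac12\|H_\psi-H_u\|_1&=\int\max(H_\psi-H_u,0)\\
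&\le\int(B-H_u)\le\sqrt\Lambda-1\le15\eps ,
\end{align*}
and we again average over $\lambda$.

For point (3), introduce artificial noise of width $\eta=10\sqrt W$, so that
$\eps=1/100$. With only one round this does not affect the players' measurements.
It changes the expectation of $f$ under each of $\rho$ and $\sigma$ by at most
$L\eta\sqrt k$. Return to units with $\eta=1$ and fix a peaked pair. Now $m$ is
independent of $p$, and $f(a_i,p)$ differs from $f(a_i,m)$ by at most $L|y|$.
The function $f(a_i,m)$ has the same integral against $h_\psi$ and $h_u$, by
Eq.~\eqref{eq:one}. By Eq.~\eqref{eq:B}, the remainder contributes at most
$L\int|y|B\le L\sqrt{k\Lambda}$ to each integral. In the original units the
total error is at most $2L\eta\sqrt k\,(1+\sqrt{1.3})\le45L\sqrt{kW}$.
\end{proof}

\section{Proof of approximate Nash equilibrium}

A simulation of the equilibrium measurements alone would say nothing about
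incentives, since the new resource might reward a deviation that the old one did
not. The state $\sigma$ avoids this problem because it was chosen before the
strategies.

\begin{theorem}\label{thm:nash}
In a market with $\eta>0$ and payoffs in $[0,1]$, put $\delta=10\sqrt\eps$. In a
noiseless one-round market with payoffs $L$-Lipschitz in the price, put
$\delta=45L\sqrt{kW}$. In either case, every Nash equilibrium for $\rho$ is a
$2\delta$-equilibrium for $\sigma$, and each player's expected payoff changes by
at most $\delta$. The same holds with $\rho$ and $\sigma$ exchanged.
\end{theorem}

\begin{proof}
Let $U_i^\rho(\pi)$ be player $i$'s expected payoff under the profile $\pi$.
Averaging Theorem~\ref{thm:main} over $\theta$ gives
$|U_i^\rho(\pi)-U_i^\sigma(\pi)|\le\delta$ for every $\pi$. If $\pi$ is an
equilibrium for $\rho$ and $\pi'$ results from a deviation by player $i$, then
\[
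U_i^\sigma(\pi')\le U_i^\rho(\pi')+\delta\le U_i^\rho(\pi)+\delta
\le U_i^\sigma(\pi)+2\delta .
\]
The argument is symmetric in the two states.
\end{proof}

Theorem~\ref{thm:main} holds for each $\theta$, so the same bounds apply
conditionally on any question that a player receives, however rare.

\section{Local hidden variable model}

The label $\lambda$ in Eq.~\eqref{eq:sigma} is a local hidden variable. Given
$\lambda$, the density in Eq.~\eqref{eq:law} becomes
$\gamma(p-S)\prod_jP_j^p(a_j)$. By causality, a classical machine that knows
$\lambda$, the question $q_j$ and the past prices can sample player $j$'s actions
round by round.

Give each player such a machine, sealed so that she cannot read $\lambda$. It
accepts one question and one price per round. She can feed it false inputs or
ignore its advice, but she could do the same when measuring her part of
$\sigma$. Following the machines is therefore also a $2\delta$-equilibrium. This
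resource is classical in the sense of Ref.~\cite{HFM}. We do not claim that the
equilibrium survives if $\lambda$ is revealed. In general games a separable
state can do better than readable classical advice~\cite{WSW}.

The same model applies to the experiment of Gallego and Daki\'c~\cite{GD}. Two
laboratories each measure $N$ particles individually and count the outcomes.
Suppose that each count has an independent Gaussian error of width $N^\alpha$.
Take the order of a particle to be the unit vector that labels its laboratory
and outcome, so that $W=2N$. By point (1), the statistics are within
$200N^{1-2\alpha}$ of a local model for all settings at once, whatever the state
and its finite dimension. Locality is thus restored at every $\alpha>1/2$, and
their violation at $\alpha=1/2$ lies at the threshold.

\section{Bounds for classical resources at the threshold}

We next show that the condition $\eps\to0$ cannot be weakened, even in a pure
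minority game. There is one asset and one round, and $n=2N$ players are arranged
in pairs. All questions are independent uniform bits. The members of a pair
receive $q,q'$, answer $a,a'\in\{\pm1\}$, and thereby place the orders
\begin{equation}
s=a,\qquad s'=-(-1)^{qq'}a' .
\end{equation}
One may think of two traders holding instruments whose relative exposure depends
on both of their signals, as in the hedging example of Ref.~\cite{Ding}. Their
orders cancel exactly when they win the CHSH game~\cite{CHSH}. Player $i$ pays a
cost $c(s_ip)$, where $c$ is nondecreasing and vanishes on $(-\infty,0]$. In
every state of the world, then, those on the crowded side pay and those in the
minority do not.

In the quantum strategy each pair shares a maximally entangled pair of qubits and
makes the optimal CHSH measurements. Let $\kappa=1-1/\sqrt2$, and note that
$\kappa<3/8$. The net order of a pair is $0$ with probability $1-\kappa/2$, and
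is otherwise $\pm2$ with equal probabilities. The advantage will appear in the
fluctuations of the total, as it does for the many-body Bell inequalities of
Ref.~\cite{Tura}.

\begin{theorem}\label{thm:minority}
The quantum strategy is a Nash equilibrium in both of the following cases, and
the stated bounds hold as $n\to\infty$.
\begin{enumerate}
\item Let $\eta=0$ and $c(x)=x$ for $x>0$. Each player's expected cost is
$(1+o(1))\sqrt{\kappa n/2\pi}$. Every local hidden variable strategy has average
cost per player at least $(1-o(1))\sqrt{3n/16\pi}$.
\item Fix $\eps>0$. Let $\eta^2=n/\eps$ and $c(x)=1-e^{-x^2/2\eta^2}$ for $x>0$.
The average cost of every local hidden variable strategy exceeds the quantum cost
by at least
\begin{equation}\label{eq:gap}
\frac1{2\sqrt{2+\kappa\eps}}-\frac1{2\sqrt{2+3\eps/8}}-o(1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let one player deviate, and let $R$ be the sum of the noise and the orders of the
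other pairs. It is symmetric about zero and independent of her pair's questions
and answers. Her expected cost is $\E c(R)$ if her order cancels her partner's,
and $\E c(2+R)\ge\E c(R)$ otherwise. She can do no better than to maximize the
probability of winning the CHSH game. By Tsirelson's bound~\cite{Tsirelson} this
probability is at most $1-\kappa/2$, which she already attains. This proves the
equilibrium property, and shows that all players have the same cost.

Let $\phi(\xi)=\E e^{\mathrm i\xi S}$. For the quantum strategy,
\begin{equation}\label{eq:phiQ}
\phi(\xi)=(1-\kappa\sin^2\xi)^N .
\end{equation}
For a deterministic classical strategy the net orders of the pairs are
independent. A pair loses on an odd number of its four question lists, so its
net order $X\in\{0,\pm2\}$ is zero with probability $1/4$ or $3/4$. If $X'$ is an
independent copy, then $|X-X'|=2$ with probability $3/8$. Hence
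\[
|\E e^{\mathrm i\xi X}|^2=1-2\,\E\sin^2\frac{\xi(X-X')}2\le1-\tfrac34\sin^2\xi .
\]
It follows that
\begin{equation}\label{eq:phiC}
|\phi(\xi)|\le(1-\tfrac38\sin^2\xi)^N .
\end{equation}
This bound passes to mixtures, and so to all local hidden variable strategies.

For $p\ne0$ the crowded side has $(n+S\sgn p)/2$ players. The average cost is
therefore
\begin{equation}\label{eq:cost}
\tfrac12\E\,c(|p|)+\tfrac1{2n}\E\bigl[S\sgn(p)\,c(|p|)\bigr].
\end{equation}
The function $\sgn(p)c(|p|)$ is odd and nondecreasing, so its average over the
noise has the sign of $S$. The second term is thus nonnegative for every
strategy. For the quantum strategy $\E S^2=\kappa n$, so this term is $O(1)$ in
case (1) and $O(n^{-1/2})$ in case (2).

In case (1), the central limit theorem and the bounded second moment give
$\E|S|/\sqrt N\to2\sqrt{\kappa/\pi}$ for the quantum strategy. For a classical
strategy we use
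\[
\E|S|=\frac2\pi\int_0^\infty\frac{1-\re\phi(\xi)}{\xi^2}\,d\xi .
\]
Insert Eq.~\eqref{eq:phiC} and substitute $\xi=t/\sqrt N$. Fatou's lemma gives,
uniformly over classical strategies,
\[
\liminf\frac{\E|S|}{\sqrt N}\ge\frac2\pi\int_0^\infty
\frac{1-e^{-3t^2/8}}{t^2}\,dt=2\sqrt{\frac3{8\pi}} .
\]

In case (2), with $\xi$ a standard Gaussian variable,
\[
\E\,e^{-p^2/2\eta^2}=\E_\xi\bigl[e^{-\xi^2/2}\phi(\xi/\eta)\bigr].
\]
By Eq.~\eqref{eq:phiQ} and dominated convergence, the quantum value tends to
$(2+\kappa\eps)^{-1/2}$. By Eq.~\eqref{eq:phiC}, every classical value is at most
$(2+3\eps/8)^{-1/2}+o(1)$. Both claims now follow from Eq.~\eqref{eq:cost}.
\end{proof}

Case (1) shows that the order $L\sqrt W$ in point (3) of Theorem~\ref{thm:main}
is optimal for one asset. In case (2) the expectation of a bounded function of
the price differs from all its classical values by order $\eps$ when $\eps$ is
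small. The rate in point (1) is therefore optimal too.

For point (2), take $n$ traders and a forecaster who places no order. The
forecaster receives bits $q_1,\dots,q_n$ and answers with signs $a_1,\dots,a_n$.
Trader $j$ receives a bit $q'_j$, answers with a sign $a'_j$, and places the order
$r_j(-1)^{q_jq'_j}a'_j$. The signs $r_j$ are known only to the referee, and the
$q_j$, $q_j'$ and $r_j$ are independent and uniform. Let $\eta^2=n/\eps$ with
$\eps\le1$, and pay the forecaster
\[
\tfrac12+\tfrac12\sin\Bigl(n^{-1/2}\sum_jr_ja_j\Bigr)\sin(p/\eta).
\]
Write the product of sines as a difference of cosines and use
$\E_r\cos(\sum_jr_jx_j)=\prod_j\cos x_j$. The average over $r$ and the noise is
\[
\tfrac12+\tfrac12e^{-1-\eps/2}\sinh(\beta\sqrt\eps)+O(1/n),
\]
where $\beta=n^{-1}\sum_j(-1)^{q_jq_j'}a_ja_j'$. The CHSH inequality gives
$\E\beta\le1/2$ for local hidden variables, while entangled pairs give
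$\E\beta=1/\sqrt2$. The gap is at least
$(\sqrt2-1)\sqrt\eps/(4e)-O(\eps^{3/2}+1/n)$, so the square root cannot be
improved.

\section{Resources stronger than quantum}

One might suspect that Theorem~\ref{thm:main} follows from the impossibility of
signalling, as many monogamy relations do. We now show that it does not follow
even from the much stronger almost-quantum conditions.

An \emph{event} specifies questions and answers for a subset of the players. A
box, meaning a conditional distribution of answers given questions, is
\emph{almost quantum}~\cite{NGHA} if there is a positive semidefinite matrix
$\Gamma$ indexed by events with three properties. Its row for the empty event
lists the probabilities of the events. An entry vanishes if its two events give
some player the same question and different answers. An entry is unchanged if a
player's question and answer, present in both events, are deleted from one of
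them.

\begin{theorem}\label{thm:aq}
For every $N$ there is a one-round, one-asset market with $4N$ players, a common
payoff in $[0,1]$ and $\eps=4/N$, in which an almost-quantum box supports a Nash
equilibrium with payoff $\frac12+\frac12e^{-\pi^2/8}>0.64$, while every quantum
strategy pays at most $\frac12+402/N$.
\end{theorem}

We use the following theorem of Grigoriev and
Schoenebeck~\cite{Grigoriev,Schoenebeck}. It was applied to relaxations of
quantum correlations by Harrow, Natarajan and Wu~\cite{HNW}. Fix $\Delta$ and
draw $\Delta r$ independent equations $z_{x_1}z_{x_2}z_{x_3}z_{x_4}=b$ in $r$
variables, with uniformly random distinct indices and uniformly random signs $b$.
There is a constant $\zeta>0$ such that, with probability tending to one as
$r\to\infty$, there is a linear functional $\tilde\E$ on real polynomials of
degree at most $\zeta r$, taken modulo $z_x^2=1$, with these properties:
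$\tilde\E1=1$; $\tilde\E F^2\ge0$ whenever $\deg F\le\zeta r/2$; and
$\tilde\E z_{x_1}z_{x_2}z_{x_3}z_{x_4}=b$ for every equation drawn.

\begin{proof}[Proof of Theorem~\ref{thm:aq}]
Take $\Delta=8N^2$. For four fixed functions $g_1,\dots,g_4$ from the indices to
$\{\pm1\}$, consider the average of $b\prod_lg_l(x_l)$ over the equations. By
Hoeffding's inequality its modulus exceeds $1/N$ with probability at most
$2e^{-4r}$. There are $2^{4r}$ choices of the functions. For large $r$ we may
therefore fix a system in which all these averages have modulus at most $1/N$,
and for which $\tilde\E$ exists with $\zeta r\ge8N$. By multilinearity the bound
extends to functions with values in $[-1,1]$.

Divide the players into four groups of $N$. The referee picks one equation
uniformly and gives the question $x_l$ to everyone in group $l$. Each player's
order is her answer $a_j=\pm1$, the noise has width $\eta=N$, and everyone
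receives $\frac12+\frac b2\cos(\pi p/2N)$. The average of this payoff over the
noise is
\begin{equation}\label{eq:aqpay}
\tfrac12+\tfrac12e^{-\pi^2/8}\,b\cos(\pi S/2N).
\end{equation}
For a deterministic strategy, $e^{\mathrm i\pi S/2N}$ is a product of four phases,
the $l$th depending only on $x_l$. Its real part is a signed sum of eight
products of real functions bounded by one. The expected payoff is thus at most
$\frac12+2/N$, and the same holds for any separable state. For each equation the
payoff depends only on the price, so point (1) of Theorem~\ref{thm:main} bounds
every quantum strategy by $\frac12+2/N+400/N$.

To construct the box, associate with each event $e$ the polynomial
$\Pi_e=\prod_j(1+a_jz_{q_j})/2$, where $j$ runs over the players in $e$. Give the
event probability $\tilde\E\Pi_e$. This is nonnegative because $\Pi_e^2=\Pi_e$.
Summing over one answer removes its factor, so the box is normalized and
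no-signalling. The matrix $\Gamma_{ee'}=\tilde\E\,\Pi_e\Pi_{e'}$ is positive
semidefinite. It has the three required properties because the factors are
commuting idempotents and opposite answers give factors with product zero.

Players with the same question agree with certainty, since $\tilde\E z_x^2=1$.
The product of the four groups' answers has expectation $b$, and so equals $b$
with certainty. When each group is unanimous, $\cos(\pi S/2N)$ is exactly this
product. The box therefore always attains the maximum of Eq.~\eqref{eq:aqpay},
and no deviation can pay more.
\end{proof}

\section{Conclusion}

In a market whose players interact through a sum with Gaussian noise,
entanglement can have an appreciable effect on prices or bounded payoffs only if
the noise is no larger than the order of $\sqrt W$, the root of the sum of the
players' squared sizes. Well above that level of noise, a separable state
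approximately reproduces the prices, the payoffs and the incentives. Neither
larger quantum systems nor richer and more strongly correlated information change
this.

For these markets, this answers the question raised in Ref.~\cite{HFM}. What
entanglement needs is a price that resolves fluctuations at the scale $\sqrt W$.
It does not need uncertainty between a cooperative game and a competitive one.
The players of Theorem~\ref{thm:minority} always know that they are in a minority
game, although, as in other congestion games, they have a shared interest in
reducing the crowding. Conversely, no uncertainty of that kind preserves the
advantage as $\eps\to0$.

The result also has a physical reading. One may ask of any theory that sums of
outcomes, read well above the shot noise, have an approximate local description,
uniformly over states and settings. Theorem~\ref{thm:main} shows that
finite-dimensional quantum mechanics meets this requirement.
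Theorem~\ref{thm:aq} shows that the set of multipartite almost-quantum
correlations does not, although it satisfies the original form of macroscopic
locality.

Two questions remain open. We do not know whether the factor $\sqrt k$ in the
noiseless bound is necessary. Nor have we determined in which large markets the
hidden variable can be shown to the players without disturbing the equilibrium.
By Theorem~\ref{thm:nash}, any advantage over readable classical advice that
persists as $\eps\to0$ can be obtained, in approximate equilibrium, with no
entanglement.

\end{document}
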